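# THE CRAWFORD NUMBER OF THE COMBINED FIELD OPERATOR: FOR SMOOTH CONNECTED OBSTACLES, UNIFORM COERCIVITY IS CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Crawford number, or coercivity constant, of the combined field operator $I+K_k-\imath kS_k$ of sound-soft acoustic scattering as the wave number $k$ grows. Betcke and Spence conjectured that it stays bounded away from zero for nontrapping obstacles, and the known counterexamples have special geometries. We prove that the conjecture fails for *every* smooth connected nontrapping obstacle that is not convex. In any dimension $d\ge2$, one smooth boundary patch with a concave direction forces the Crawford number to be $O(k^{-1/3})$. The same bound holds with fixed smooth weights in front of the operators. For convex $C^2$ obstacles in two and three dimensions, the Crawford number tends to one. Hence, for smooth connected obstacles in these dimensions, its limit exists, equals zero or one, and detects convexity. We also construct a smooth star-shaped planar obstacle whose Crawford number is exactly zero for all large $k$.

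**Key words.** Crawford number, coercivity constant, numerical range, boundary integral operator, high-frequency scattering, whispering gallery waves

**AMS subject classifications.** 35J05, 47A12, 65N38, 78A45

## 1. Introduction

The Crawford number of a bounded operator $T$ on a complex Hilbert space is

$$\gamma(T)=\inf\{|z|:z\in\mathcal F(T)\},\qquad \mathcal F(T)=\{(T\varphi,\varphi):\|\varphi\|=1\}.$$

The numerical range $\mathcal F(T)$ is convex by the Toeplitz–Hausdorff theorem. If $\gamma(T)>0$, every Galerkin discretization of $T$ is stable, whichever subspace is used.

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz open set with boundary $\Gamma$, outward normal $n$, and surface measure $\sigma$. Let $\Phi_k$ be the outgoing solution of $(\Delta+k^2)\Phi_k=-\delta$, so that $\Phi_k(z)=e^{\imath k|z|}/(4\pi|z|)$ for $d=3$. The standard operator for sound-soft scattering by $\Omega$ acts on $L^2(\Gamma)$ and is given by

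$$B_{k,\eta}=I+K_k-\imath\eta S_k, \tag{1}$$

$$S_k\varphi(x)=2\int_\Gamma\Phi_k(x-y)\varphi(y)\,d\sigma(y),\qquad K_k\varphi(x)=2\int_\Gamma n(x)\cdot\nabla\Phi_k(x-y)\varphi(y)\,d\sigma(y).$$

The usual coupling parameter is $\eta=k$. Kressner, Lu, and Vandereycken [13] developed subspace methods for large Crawford number problems. They applied them to discretizations of $B_{k,k}$ on a nonconvex three-dimensional obstacle, for $k=2,10,20$. The question behind such computations is whether $\gamma(B_{k,k})$ stays away from zero as $k\to\infty$. This *uniform coercivity* gives frequency-explicit error bounds for numerical-asymptotic methods [3, 8] and iteration bounds for GMRES [10].

Uniform coercivity was proved for the circle and the sphere in [8]. Spence, Kamotski, and Smyshlyaev [16] proved it for piecewise analytic $C^3$ convex obstacles of strictly positive curvature, provided that $\eta/k$ is large enough. On the basis of computed numerical ranges, Betcke and Spence [2, Conjecture 6.2] conjectured it for $\eta=k$ and all nontrapping obstacles. The star-shaped case looks especially plausible [4], since for obstacles that are star-shaped with respect to a ball, $\|B_{k,k}^{-1}\|$ stays bounded [5] and a modification of (1) is uniformly coercive [15].

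We know of two earlier types of counterexample. Chandler-Wilde, Spence, Gibbs, and Smyshlyaev [7, sec. 6.3.2] used parallel flat boundary pieces to obtain a nontrapping obstacle with $\gamma(B_{k,k})=O(k^{-1})$ along a sequence of wave numbers. They left open whether it is coercive at all. Chandler-Wilde and Spence [6] found Lipschitz domains and star-shaped polyhedra on which boundary singularities prevent coercivity at every frequency. Neither construction applies to smooth, strictly star-shaped obstacles.

**Contributions.** We determine exactly which smooth connected obstacles give uniform coercivity.

**Theorem 1.1 (dichotomy).** *Let $d\in\{2,3\}$ and let $\Omega$ be bounded and connected with $C^\infty$ boundary. If $\eta=\eta(k)$ satisfies $\eta\ge k$ and $\eta=o(k^{4/3})$, then*

$$\lim_{k\to\infty}\gamma(B_{k,\eta})=\begin{cases}1&\text{if }\Omega\text{ is convex},\\0&\text{otherwise.}\end{cases}$$

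The main result is the second case. Section 2 proves it with a rate, in every dimension, and for a larger class of operators. The obstruction is local, so an arbitrarily shallow concave dent is enough. Section 3 shows that a smooth star-shaped obstacle can lose coercivity entirely at all high frequencies. Section 4 proves the first case, which requires going beyond [16] in both the curvature assumption and the coupling parameter. Section 5 gives examples.

## 2. Obstacles with a concave point

We call $x_0\in\Gamma$ a *concave point* if it has a neighborhood $\Gamma_0\subset\Gamma$ of class $C^\infty$ and some smooth curve $c$ in $\Gamma_0$ with $c(0)=x_0$ satisfies $c''(0)\cdot n(x_0)>0$. Saddle points qualify. A bounded connected open set with $C^\infty$ boundary and no concave point is convex; see [12, sec. 2.1].

### 2.1. Decay of the Crawford number

**Theorem 2.1 (loss of uniform coercivity).** *Let $d\ge2$ and suppose that $\Gamma$ has a concave point with neighborhood $\Gamma_0$. Let $\alpha,\beta\in L^\infty(\Gamma)$ be complex-valued, independent of $k$, and smooth on $\Gamma_0$. Then there are $C,k_0$ such that*

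$$\gamma\big(\alpha(I+K_k)-\imath\eta\beta S_k\big)\le C\big(k^{-1/2}+|\eta|k^{-4/3}\big)\qquad\forall\,k\ge k_0,\ \eta\in\mathbb C.$$

*In particular, $\gamma(B_{k,k})=O(k^{-1/3})$.*

The test density imitates the normal derivative of a whispering gallery wave traveling along the outside of $\Gamma_0$. The single-layer potential of such a density vanishes to leading order inside the obstacle. Cutting the wave off creates an error that need not be small in norm, but its leading term drops out of the quadratic form by symmetry.

Whispering gallery waves and their Airy function description are classical [1]. Airy products also describe layer potentials near glancing on strictly convex boundaries [9]. Our proof evaluates the quadratic form directly and needs no parametrix.

### 2.2. Proof of Theorem 2.1

We begin with two lemmas on oscillatory integrals. Fractional powers use the principal branch.

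**Lemma 2.2 (Airy integrals).** *Let $-a$ be a zero of $\operatorname{Ai}$, let $\kappa>0$, and set $b=a(\kappa^2/2)^{1/3}$. Then*

$$\frac1{\sqrt{2\pi\imath}}\int_0^\infty\tau^{j-1/2}e^{\imath(b\tau-\kappa^2\tau^3/24)}\,d\tau=\begin{cases}0,&j=0,\\-2/\kappa,&j=1.\end{cases}$$

*Proof.* We use the classical formula [14], valid for real $x$,

$$\operatorname{Ai}(x)^2+\imath\operatorname{Ai}(x)\operatorname{Bi}(x)=\frac1{2\pi^{3/2}}\int_0^\infty t^{-1/2}e^{\imath(t^3/12+xt+\pi/4)}\,dt.$$

Taking conjugates gives

$$F(x):=\frac1{\sqrt{2\pi\imath}}\int_0^\infty t^{-1/2}e^{\imath(xt-t^3/12)}dt=\sqrt2\,\pi\operatorname{Ai}(-x)\big(\operatorname{Ai}(-x)-\imath\operatorname{Bi}(-x)\big).$$

Thus $F(a)=0$. The Wronskian $\operatorname{Ai}\operatorname{Bi}'-\operatorname{Ai}'\operatorname{Bi}=1/\pi$ yields $-\imath F'(a)=-\sqrt2$. Differentiation under the integral is justified by rotating the path to $\arg t=-\pi/6$.

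Substitute $\tau=\ell t$ with $\ell=(2/\kappa^2)^{1/3}$. The two expressions in the statement become $\ell^{1/2}F(a)=0$ and $-\imath\ell^{3/2}F'(a)=-2/\kappa$. ∎

**Lemma 2.3 (perturbation).** *Let $p_0,p_1,g$ be smooth functions of $(u,\varepsilon)\in[0,u_0]\times[0,\varepsilon_0]$. Assume that $p_0,p_1$ are real, that $|3p_1+2u\partial_up_1|\ge c>0$, and that $g$ vanishes near $u=u_0$. Extend $g$ by zero to $u>u_0$. For $j\in\{0,1\}$, set*

$$Y(\varepsilon)=\int_0^\infty\tau^{j-1/2}g(\varepsilon\tau^2,\varepsilon)e^{\imath\Theta}\,d\tau,\qquad\Theta=\tau p_0(\varepsilon\tau^2,\varepsilon)+\tau^3p_1(\varepsilon\tau^2,\varepsilon).$$

*Then $Y(\varepsilon)=Y(0)+O(\varepsilon)$. For fixed $c$, this is uniform over bounded sets of $p_0,p_1,g$ in $C^\infty$.*

*Proof.* For $\tau\ge1$ and $\varepsilon\tau^2\le u_0$, the $l$th $\tau$-derivative of a smooth function of $(\varepsilon\tau^2,\varepsilon)$ is $O(\tau^{-l})$, uniformly in $\varepsilon$. Hence $\partial_\tau^l\Theta=O(\tau^{3-l})$. Moreover,

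$$\partial_\tau\Theta=p_0+2u\partial_up_0+\tau^2(3p_1+2u\partial_up_1),$$

so $|\partial_\tau\Theta|\ge c\tau^2/2$ beyond a fixed $\tau_0$.

Split the integral with a fixed smooth cutoff into a part over a bounded interval and a part over $\tau\ge\tau_0$. In the second part, each integration by parts lowers the order of growth of the amplitude by three. Dominated convergence then shows that $Y$ is continuous at $0$.

For $\varepsilon>0$, the derivative $Y'(\varepsilon)$ is an integral with the same phase. The $l$th derivative of its amplitude is $O(\tau^{j+9/2-l})$ for $\tau\ge1$. Three integrations by parts bound $Y'$ uniformly. ∎

*Proof of Theorem 2.1.* We construct unit vectors $\varphi_k$, independent of $\alpha$ and $\beta$, such that the linear functional

$$\langle T\rangle_k=\tfrac12(T\varphi_k,\varphi_k)+\tfrac12(T\overline{\varphi_k},\overline{\varphi_k})$$

satisfies

$$\langle\alpha(I+K_k)\rangle_k=O(k^{-1/2}),\qquad\langle\beta S_k\rangle_k=O(k^{-4/3}). \tag{2}$$

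This proves the theorem, because $\langle T\rangle_k\in\mathcal F(T)$ by convexity.

*Step 1: The density.* Choose semigeodesic coordinates $m\mapsto X(m)\in\Gamma_0$ near $0\in\mathbb R^{d-1}$, with $X(0)=x_0$ and $\partial_1X(0)$ a concave direction. This means that the $m_1$-lines are unit-speed geodesics orthogonal to the level sets of $m_1$. For $d=2$, this is the arc length parametrization. Then

$$\partial_1^2X=\kappa n,\qquad\kappa(m)>0\ \text{ near }0.$$

Write $d\sigma=J(m)\,dm$. With $a$ as in Lemma 2.2, define

$$b(m)=a\Big(\frac{\kappa(m)^2}2\Big)^{1/3},\qquad\psi_\varepsilon(X(m))=m_1-\varepsilon\int_0^{m_1}b(t,m_2,\dots,m_{d-1})\,dt.$$

The surface gradient satisfies $|\nabla\psi_\varepsilon|^2=1-2\varepsilon b+O(\varepsilon^2)$. We take

$$\varphi_k=\chi e^{\imath k\psi_\varepsilon},\qquad\varepsilon=k^{-2/3},$$

where $\chi$ is real, smooth, independent of $k$, and of unit norm. Its support is a small neighborhood of $x_0$, chosen at the end of the next step.

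*Step 2: A family of phases.* Put $x=X(m+w/2)$ and $y=X(m-w/2)$. Regarding $\varepsilon$ as a free parameter, consider

$$f(w;m,s,\varepsilon)=\tfrac12|x-y|^2-s\big(\psi_\varepsilon(x)-\psi_\varepsilon(y)\big).$$

For $s=0$, the point $w=0$ is critical, and the Hessian there is the metric tensor, with determinant $J^2$. Hence, for small $m$, $|s|\le s_0$, and $0\le\varepsilon\le\varepsilon_0$, the function $f$ is uniformly convex on a fixed ball in $w$. It has a unique critical point $w_c(m,s,\varepsilon)$ there, depending smoothly on the parameters.

Since $f$ is invariant under $(w,s)\mapsto(-w,-s)$, the point $w_c$ is odd in $s$. The critical value $f_c$ and the Hessian at $w_c$ are even in $s$. To leading order,

$$f_c=-\tfrac12s^2|\nabla\psi_\varepsilon|^2+O(s^4).$$

For $\varepsilon=0$ we have $w_c=se_1+O(s^3)$, and therefore $f_c=f(se_1)+O(s^6)$. For $w=se_1$, Taylor expansion and $\partial_1X\cdot\partial_1^3X=-\kappa^2$ give $|x-y|^2=s^2-\kappa^2s^4/12+O(s^6)$. Consequently,

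$$f_c|_{\varepsilon=0}=-\tfrac12s^2-\tfrac1{24}\kappa^2s^4+O(s^6).$$

A smooth even function of $s$ is a smooth function of $s^2$, also in the presence of parameters [17]. We can therefore write

$$\frac{f_c}s+\frac s2=s\big(\varepsilon\,p_0(m,s^2,\varepsilon)+s^2p_1(m,s^2,\varepsilon)\big), \tag{3}$$

with $p_0,p_1$ smooth and real, $p_0(m,0,0)=b$, and $p_1(m,0,0)=-\kappa^2/24$.

Decrease $s_0$ and $\varepsilon_0$ until $p_1$ satisfies the hypothesis of Lemma 2.3 with $u_0=s_0^2$, uniformly in $m$. Then choose $\operatorname{supp}\chi$ of diameter at most $s_0/4$, and so small that the corresponding $(m,w)$ lie in the region just described.

*Step 3: The quadratic forms.* The formula $(-\Delta-k^2-\imath0)^{-1}=\imath\int_0^\infty e^{\imath t(\Delta+k^2)}dt$, with $t=s/(2k)$, gives

$$2\Phi_k(z)=\frac\imath k\int_0^\infty\Big(\frac k{2\pi\imath s}\Big)^{d/2}\exp\Big(\frac{\imath k|z|^2}{2s}+\frac{\imath ks}2\Big)ds,\qquad z\ne0. \tag{4}$$

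The integral is understood as the sum over a smooth dyadic partition of unity in $s$. Applying $n(x)\cdot\nabla$ multiplies the integrand by $\imath k\,n(x)\cdot z/s$.

Let $\vartheta\in C_c^\infty(-s_0,s_0)$ be even and equal to one on $[-s_0/2,s_0/2]$. For $|z|\le s_0/4$ and $s\ge s_0/2$, the $s$-derivative of the phase in (4) is at least $3k/8$. Inserting $\vartheta(s)$ thus changes (4) and its gradient by $O(k^{-N})$ for every $N$.

Next we may exchange the $s$-integral with integration over $(\operatorname{supp}\chi)^2$. Indeed, for fixed $k$, integration by parts in $1/s$ bounds the dyadic piece at $s\approx\delta$ by $C_N\delta^{1-d/2}(1+|z|^2/\delta)^{-N}$. The same bound holds for the normal derivative, because $n(x)\cdot(x-y)=O(|x-y|^2)$. These pieces have $L^1$ norm $O(\delta^{1/2})$ on $(\operatorname{supp}\chi)^2$, which is summable.

Averaging over $\varphi_k$ and $\overline{\varphi_k}$ symmetrizes a kernel in $x$ and $y$. Up to $O(k^{-N})$, we obtain

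$$\langle\beta S_k\rangle_k=\frac\imath kI_0,\qquad\langle\alpha K_k\rangle_k=I_1, \tag{5}$$

where

$$I_j=\int_0^\infty\frac{\vartheta(s)}{s^j}\Big(\frac k{2\pi\imath s}\Big)^{d/2}e^{\imath ks/2}\iint A_j(x,y)\,e^{\imath kf/s}\,d\sigma(x)\,d\sigma(y)\,ds,$$

$$A_0=\tfrac12\big(\beta(x)+\beta(y)\big)\chi(x)\chi(y),$$

$$A_1=\tfrac12\big(\alpha(x)n(x)-\alpha(y)n(y)\big)\cdot(y-x)\,\chi(x)\chi(y).$$

*Step 4: Evaluation.* Apply stationary phase in $w$ with large parameter $k/s$. For a smooth amplitude $A$ supported in the ball of Step 2, it states that

$$\int Ae^{\imath kf/s}dw=\Big(\frac{2\pi\imath s}k\Big)^{(d-1)/2}\Big(\frac{A(w_c)\,e^{\imath kf_c/s}}{\sqrt{\det\partial_w^2f(w_c)}}+O(s/k)\Big);$$

see [11, Thm. 7.7.5]. The error is uniform in $(m,s,\varepsilon)$, since the phases are uniformly convex and bounded in $C^\infty$. Its contribution to $I_j$ is at most $Ck^{-1/2}\int_0^{s_0}s^{1/2-j}ds=O(k^{-1/2})$.

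Our amplitudes $A=A_jJ(m+w/2)J(m-w/2)$ are even in $w$. Hence $\vartheta(s)A(w_c)/\sqrt{\det\partial_w^2f(w_c)}$ is even in $s$. For $j=1$ it vanishes at $s=0$. It therefore equals $s^{2j}g_j(m,s^2,\varepsilon)$ with $g_j$ smooth. For $\varepsilon=0$ and $w=w_c$, both $n(x)\cdot(y-x)$ and $n(y)\cdot(x-y)$ equal $\kappa s^2/2+O(s^3)$. Thus

$$g_0(m,0,0)=\beta\chi^2J,\qquad g_1(m,0,0)=\tfrac12\kappa\,\alpha\chi^2J.$$

Now use (3) and substitute $s=k^{-1/3}\tau=\varepsilon^{1/2}\tau$. This gives

$$I_j=\frac{k^{(1-j)/3}}{\sqrt{2\pi\imath}}\int\!\!\int_0^\infty\tau^{j-1/2}g_j\,e^{\imath(\tau p_0+\tau^3p_1)}\,d\tau\,dm+O(k^{-1/2}),$$

with $g_j,p_0,p_1$ evaluated at $(m,\varepsilon\tau^2,\varepsilon)$. Lemmas 2.3 and 2.2 yield

$$I_0=O(k^{1/3}\varepsilon+k^{-1/2})=O(k^{-1/3}),\qquad I_1=-\int_\Gamma\alpha\chi^2\,d\sigma+O(k^{-1/2}).$$

The main term of $I_1$ cancels $\langle\alpha I\rangle_k=\int\alpha\chi^2d\sigma$. Together with (5), this proves (2). ∎

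## 3. Star-shaped obstacles with Crawford number zero

Theorem 2.1 leaves open whether smooth star-shaped obstacles give coercivity at each large $k$, with a deteriorating constant. Even this can fail.

**Theorem 3.1 (loss of coercivity).** *For every $\Lambda\ge1$, there are a planar obstacle with $C^\infty$ boundary, star-shaped with respect to a disc, and a number $k_0$ such that*

$$0\in\mathcal F(B_{k,\eta})\qquad\forall\,k\ge k_0,\ 0\le\eta\le\Lambda k.$$

*The obstacle can also be chosen to be a polygon.*

For this obstacle, $\|B_{k,k}^{-1}\|$ is bounded as $k\to\infty$ by [5]. Nevertheless, each large $k$ admits a one-dimensional subspace on which the Galerkin matrix is zero.

As in [7], we use waves between facing sides. Here they follow a finite trajectory in a notch. Additional sources on an outer side make the real part of the quadratic form negative.

### 3.1. Beams emitted by a flat side

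Write $z=z'+h\nu$, where $\nu$ is a unit vector and $z'\perp\nu$. Fourier transformation in $z'$ gives Weyl's plane wave expansion

$$2\Phi_k(z)=\frac\imath{(2\pi)^{d-1}}\int_{\mathbb R^{d-1}}e^{\imath\zeta\cdot z'+\imath q|h|}\,\frac{d\zeta}q,\qquad q=\sqrt{k^2-|\zeta|^2}, \tag{6}$$

where $q$ is positive or positive imaginary.

For $d=2$, a *beam* with unit direction $\omega$ is a function $u(x)=e^{\imath k\omega\cdot x}f(\omega^\perp\cdot(x-x_*))$. The profile $f\in C_c^\infty(\mathbb R)$ and the point $x_*$ do not depend on $k$.

**Lemma 3.2.** *Let $L$ be a line with unit normal $\nu$, and let $u$ be a beam with $c=\omega\cdot\nu>0$. Let $\tilde u$ equal $u$ on the side of $L$ into which $\nu$ points, and extend it evenly across $L$. Let $\tilde\omega$ denote the direction of $\tilde u$ on either side. Then $U(x)=2c\int_L\Phi_k(x-y)u(y)\,d\sigma(y)$ satisfies*

$$-\imath kU=\tilde u+o(1),\qquad\nabla U=-\tilde\omega\,\tilde u+o(1)\quad\text{off }L,$$

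*uniformly on bounded sets as $k\to\infty$.*

*Proof.* Use coordinates $(t,h)$ with $L=\{h=0\}$ and $\omega=(\xi,c)$. Up to a constant unimodular factor, $u=e^{\imath k(\xi t+ch)}g(t-\xi h/c)$ with $g\in C_c^\infty$. By (6),

$$U=\frac{\imath c}{2\pi}\int\hat g(\zeta-k\xi)\,e^{\imath\zeta t+\imath q|h|}\,\frac{d\zeta}q.$$

The region $|\zeta-k\xi|>k^{1/4}$ contributes $O(k^{-N})$ to $U$ and $\nabla U$, since $\hat g$ decays rapidly and $1/q$ is locally integrable. In the remaining region, $q=kc-(\xi/c)(\zeta-k\xi)+O(k^{-1/2})$. Fourier inversion gives both statements. ∎

Set $\lambda=\eta/k$, and suppose that the density $\varphi=cu|_L$ is supported in a flat side of $\Gamma$. The kernel of $K_k$ vanishes on that side, so

$$B_{k,\eta}\varphi=\begin{cases}(\lambda+c)u+o(1)&\text{on the same side},\\(\lambda-\tilde\omega\cdot n)\tilde u+o(1)&\text{on }\Gamma\setminus L,\end{cases} \tag{7}$$

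uniformly for $0\le\lambda\le\Lambda$.

### 3.2. Proof of Theorem 3.1

Fix an integer $M>4(\Lambda+1)^2$. For small $\delta>0$, let

$$\Omega=(-1,1)^2\setminus\{(s,t):|s|\le t\tan\delta\}.$$

We use three of its sides:

- the left side $W_0$ of the square;
- the left wall $W_1$ of the notch, with normal $(\cos\delta,\sin\delta)$;
- the right wall $W_2$ of the notch, with normal $(-\cos\delta,\sin\delta)$.

With $p=(0,-1/2)$, we have $(x-p)\cdot n\ge\frac12\sin\delta$ on every side. So $\Omega$ is star-shaped with respect to a disc around $p$. Smoothing its radial function near the corners gives a $C^\infty$ obstacle with the same property. The densities below are supported away from the corners, so the argument applies to both obstacles.

Define the directions

$$\omega_j=\big((-1)^{j+1}\cos2j\delta,\ \sin2j\delta\big),\qquad0\le j\le2M.$$

Let $x_1\in W_1$ have height $1/2$, and let $x_{j+1}$ be the point where the ray from $x_j$ in direction $\omega_j$ meets the opposite wall. This is a billiard trajectory: $\omega_{j-1}$ is reflected into $\omega_j$ at $x_j$, and

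$$c_j:=\omega_j\cdot n(x_j)=-\omega_{j-1}\cdot n(x_j)=\cos\big((2j-1)\delta\big).$$

Choose $\delta$ so small that $4M\delta<\pi/2$, all $c_j\ge3/4$, and $x_1,\dots,x_{2M}$ are close to $(0,1/2)$. For odd $j$, the backward extension of the ray from $x_j$ then meets $W_0$ close to $(-1,1/2)$, after decreasing $\delta$ if necessary. Its incidence cosine there is $c_j'=\cos2j\delta$.

Take a real even profile $f$ with small support and $\|f\|_{L^2}=1$, and put

$$u_j(x)=e^{\imath k\omega_j\cdot x}f\big(\omega_j^\perp\cdot(x-x_j)\big),\qquad x_0:=x_1.$$

Both walls lie on lines through the origin. Hence $u_{j-1}$ is the mirror image of $u_j$ in the wall containing $x_j$, and the two agree on that wall. For $1\le j\le2M$, define the density $\varphi_j=c_ju_j$ on that wall. For odd $j$, also define $\varphi_j'=c_j'u_j$ on $W_0$.

The integral of $|u_j|^2$ over a line is the reciprocal of the incidence cosine. Writing $B=B_{k,\eta}$, we obtain from (7), up to $o(1)$,

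$$(B\varphi_j,\varphi_j)=\lambda+c_j,\qquad(B\varphi_j,\varphi_{j+1})=\lambda+c_{j+1},$$

$$(B\varphi_j',\varphi_j')=\lambda+c_j',\qquad(B\varphi_j',\varphi_j)=\lambda-c_j,\qquad(B\varphi_j',\varphi_{j+1})=\lambda+c_{j+1}.$$

All other pairings tend to zero by the Riemann–Lebesgue lemma. On the walls, this is because the tangential frequencies $k\sin((2j-1)\delta)$ of the $\varphi_j$ are distinct. On $W_0$, the frequencies $k\sin2j\delta$ of the $u_j$ are distinct, and the densities on the walls send only beams of even index to $W_0$.

For $z\in\mathbb C$, let

$$\Psi_z=\sum_{j=1}^{2M}(-1)^{j+1}\varphi_j+z\sum_{j\text{ odd}}\varphi_j'.$$

The terms involving only the $\varphi_j$ telescope, which leaves

$$(B\Psi_z,\Psi_z)=Q(z)+o(1),\qquad Q(z)=\lambda+c_1+|z|^2\sum_{j\text{ odd}}(\lambda+c_j')-z\sum_{j=1}^{2M}c_j.$$

We have $Q(0)\ge3/4$. For $z_\pm=(1\pm\imath)/(2\Lambda+2)$, the values $Q(z_\pm)$ are nonreal conjugates, and

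$$\operatorname{Re}Q(z_\pm)\le\Lambda+1+\frac M{2(\Lambda+1)}-\frac{3M}{4(\Lambda+1)}<0.$$

So zero lies in the interior of the triangle with vertices $Q(0),Q(z_+),Q(z_-)$, uniformly for $\lambda\in[0,\Lambda]$. For large $k$, zero is therefore a convex combination of the three exact values $(B\Psi_z,\Psi_z)$. This remains true after dividing each value by $\|\Psi_z\|^2$. Convexity of $\mathcal F(B)$ completes the proof. ∎

## 4. Convex obstacles

In this section, $\Omega$ is convex with $C^2$ boundary.

**Theorem 4.1 (limit for convex obstacles).** *Let $d\in\{2,3\}$. There is a function $\epsilon(k)\to0$ such that*

$$\operatorname{Re}(B_{k,\eta}\varphi,\varphi)\ge(1-\epsilon(k))\|\varphi\|^2\qquad\forall\,\varphi\in L^2(\Gamma),\ \eta\ge k.$$

*Consequently, $\gamma(B_{k,\eta})\to1$ uniformly for $\eta\ge k$.*

The consequence holds because $B_{k,\eta}-I$ is compact, so that $\gamma(B_{k,\eta})\le1$. Theorems 2.1 and 4.1 together prove Theorem 1.1.

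### 4.1. Properties of the Hermitian part

In place of the Morawetz multipliers used in [16], we apply (6) in a direction that depends on the pair of boundary points. Write $z=x-y$ and $N=n(x)-n(y)$.

There is an $r_0>0$ such that a ball of radius $r_0$ in $\Omega$ touches each boundary point. Then $x-r_0n(x)+r_0n(y)\in\overline\Omega$, and the supporting hyperplane at $y$ gives $n(y)\cdot z\le-r_0|N|^2/2$. Adding the same inequality with $x$ and $y$ exchanged yields $N\cdot z\ge r_0|N|^2$.

For $N\ne0$, we set $\nu=N/|N|$ and $z=z'+h\nu$ with $z'\perp\nu$. Thus

$$h\ge r_0|N|>0. \tag{8}$$

**Lemma 4.2 (splitting).** *Let $\lambda=\eta/k\ge1$ and $C_k=\frac12(k/2\pi)^{d-1}$. Then $\frac12(B_{k,\eta}+B_{k,\eta}^*)=I+P_{k,\lambda}+R_k$, where*

$$(P_{k,\lambda}\varphi,\varphi)=C_k\int_{\mathbb S^{d-1}}\int_{-1}^\lambda\Big|\int_{\{\omega\cdot n(y)<v\}}e^{-\imath k\omega\cdot y}\varphi(y)\,d\sigma(y)\Big|^2dv\,d\omega. \tag{9}$$

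*The kernel of $R_k$ is zero if $N=0$. Otherwise it is*

$$R_k(x,y)=-\tfrac12|N|E_k,\qquad E_k=\frac1{(2\pi)^{d-1}}\int_{|\zeta|>k}e^{\imath\zeta\cdot z'-h\sqrt{|\zeta|^2-k^2}}\,d\zeta.$$

*Proof.* The Hermitian part of $B_{k,\eta}-I$ has kernel

$$N\cdot\nabla\operatorname{Re}\Phi_k(z)+\imath\big(n(x)+n(y)\big)\cdot\nabla\operatorname{Im}\Phi_k(z)+2\eta\operatorname{Im}\Phi_k(z).$$

In the part $|\zeta|<k$ of (6), substitute $(\zeta,q)=k\omega$, so that $d\zeta=k^{d-1}|\omega\cdot\nu|\,d\omega$ on a hemisphere. The part $|\zeta|>k$ is real. Taking imaginary and real parts gives

$$2k\operatorname{Im}\Phi_k=C_k\int_{\mathbb S^{d-1}}e^{\imath k\omega\cdot z}d\omega,$$

$$\nu\cdot\nabla\operatorname{Re}\Phi_k=-\frac{C_k}2\int_{\mathbb S^{d-1}}|\omega\cdot\nu|\,e^{\imath k\omega\cdot z}d\omega-\frac{E_k}2.$$

Since $\frac12|a-b|+\frac12(a+b)=\max\{a,b\}$, the kernel equals

$$C_k\int_{\mathbb S^{d-1}}\big(\lambda-\max\{\omega\cdot n(x),\omega\cdot n(y)\}\big)e^{\imath k\omega\cdot z}d\omega+R_k(x,y).$$

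For $a,b\in[-1,1]$, we have $\lambda-\max\{a,b\}=\int_{-1}^\lambda\mathbf 1_{a<v}\mathbf 1_{b<v}\,dv$. This gives (9). ∎

**Lemma 4.3 (remainder).** *If $d=2$, then $\|R_k\|\to0$. If $d=3$, then $R_k$ converges in norm to the compact operator with kernel*

$$R_\infty(x,y)=-\frac{|N|}{4\pi|z|^2}\,\mathbf 1_\Sigma(x,y),\qquad\Sigma=\{(x,y):N\ne0,\ z'=0\}.$$

*Proof.* For $d=2$,

$$|E_k|\le\frac1\pi\int_0^\infty\frac{pe^{-hp}}{\sqrt{k^2+p^2}}\,dp\le\frac1\pi\min\Big\{\frac1h,\frac1{kh^2}\Big\}.$$

By (8), the kernels $R_k$ are uniformly bounded and tend to zero pointwise. They therefore tend to zero in the Hilbert–Schmidt norm.

For $d=3$, put $t=|z'|$ and $\mu=\sqrt{k^2+p^2}$. Polar coordinates and, for $t>0$, integration by parts give

$$2\pi E_k=\int_0^\infty J_0(t\mu)\,pe^{-hp}dp=-\frac{kJ_1(tk)}t+\frac ht\int_0^\infty\mu J_1(t\mu)e^{-hp}dp.$$

The Bessel function bounds $|J_0|\le1$ and $|J_0(r)|+|J_1(r)|\le Cr^{-1/2}$ imply

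$$h|E_k|\le C\min\big\{h^{-1},\ \ h^{-1}(kt)^{-1/2},\ \ hk^{1/2}t^{-3/2}+h^{1/2}t^{-3/2}\big\}.$$

If $h\ge t$, the first bound is $O(1/|z|)$. If $h<t$, then $h^{1/2}t^{-3/2}\le1/t$, and the geometric mean of $h^{-1}(kt)^{-1/2}$ and $hk^{1/2}t^{-3/2}$ is $1/t$. In both cases, (8) gives $|R_k(x,y)|\le C/|z|$ uniformly in $k$.

For $t>0$ we have $E_k\to0$, and for $t=0$ we have $E_k=1/(2\pi h^2)$. So the kernels converge pointwise to $R_\infty$. Their restrictions to $|z|<\delta$ have operator norm $O(\delta)$ by Schur's test. Their restrictions to $|z|\ge\delta$ converge in the Hilbert–Schmidt norm. ∎

Only spherical parts of $\Gamma$ contribute to $R_\infty$.

**Lemma 4.4.** *Let $d=3$. There are at most countably many distinct pairs $(z_j,\rho_j)\in\mathbb R^3\times(0,\infty)$ such that, up to a null set,*

$$\Sigma=\bigcup_j\Gamma_j\times\Gamma_j,\qquad\Gamma_j=\{y\in\Gamma:y=z_j+\rho_jn(y)\}.$$

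*Two different sets $\Gamma_j$ share at most one point.*

*Proof.* Fix $x$. On the section $\{y:(x,y)\in\Sigma\}$, we have $x-y=\rho\,(n(x)-n(y))$, where $\rho=|z|/|N|$ is locally a $C^1$ function of $y$. At a density point of the section, this identity can be differentiated in any tangent direction $e$:

$$-e=(\partial_e\rho)\big(n(x)-n(y)\big)-\rho\,\partial_en(y).$$

The component along $n(y)$ gives $\partial_e\rho=0$, and then $\partial_en(y)=e/\rho$. Hence $1/\rho$ is the mean curvature $H(y)$.

By symmetry, the map $Z=(\operatorname{id}-n/H,\,1/H)$, defined where $H>0$, satisfies $Z(x)=Z(y)$ for almost all $(x,y)\in\Sigma$. By Fubini's theorem, only level sets of $Z$ with positive measure contribute. There are at most countably many, and we take their values as the $(z_j,\rho_j)$.

Conversely, two distinct points of $\Gamma_j$ form a pair in $\Sigma$. Finally, a point $y\in\Gamma_i\cap\Gamma_j$ with $i\ne j$ satisfies $(\rho_i-\rho_j)n(y)=z_j-z_i$. This determines $n(y)$, and hence $y$. ∎

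### 4.2. Proof of Theorem 4.1

The form (9) is nonnegative and increases with $\lambda$, so we may take $\lambda=1$. For $d=2$, the result follows from Lemmas 4.2 and 4.3.

Let $d=3$ and suppose that the claim fails. Then, along a sequence $k\to\infty$, there are unit vectors $\varphi_k\rightharpoonup\varphi$ and a $\delta>0$ with

$$(P_{k,1}\varphi_k,\varphi_k)+(R_k\varphi_k,\varphi_k)\le-\delta. \tag{10}$$

By Lemmas 4.3 and 4.4, the second term converges to

$$(R_\infty\varphi,\varphi)=-\sum_j\frac{M_j}{4\pi\rho_j^2},\qquad M_j=\iint_{\Gamma_j\times\Gamma_j}\frac{\varphi(y)\overline{\varphi(x)}}{|N|}\,d\sigma(y)\,d\sigma(x). \tag{11}$$

The first term is $\|F_k\|^2/(8\pi^2)$, where

$$F_k(\omega,v)=k\int_{\{\omega\cdot n<v\}}e^{-\imath k\omega\cdot y}\varphi_k(y)\,d\sigma(y)\qquad\text{on }D=\mathbb S^2\times(-1,1).$$

In particular, $F_k$ is bounded in $L^2(D)$.

Put $e_{j,k}=e^{-\imath k(\omega\cdot z_j+\rho_jv)}$. For $g\in C_c^\infty(D)$, integration by parts in $v$ gives

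$$\int_DF_k\overline{e_{j,k}}\,g=\frac\imath{\rho_j}\int_\Gamma\varphi_k(y)\int_{\mathbb S^2}e^{-\imath k\omega\cdot(y-z_j-\rho_jn(y))}g(\omega,\omega\cdot n(y))\,d\omega\,d\sigma(y)+O(k^{-1}).$$

The inner integral is uniformly bounded. It is independent of $k$ for $y\in\Gamma_j$, and it tends to zero for all other $y$ by the Riemann–Lebesgue lemma. So it converges strongly in $L^2(\Gamma)$. It follows that

$$F_k\overline{e_{j,k}}\rightharpoonup(\imath/\rho_j)\,G_j\quad\text{in }L^2(D),$$

where $G_j$ is the density of the image of the measure $\mathbf 1_{\Gamma_j}\varphi\,d\sigma\,d\omega$ under $(y,\omega)\mapsto(\omega,\omega\cdot n(y))$. Plancherel's theorem in $v$ yields

$$\|G_j\|^2=\lim_{T\to\infty}\iint_{\Gamma_j\times\Gamma_j}\varphi(y)\overline{\varphi(x)}\int_{-T}^T\frac{2\sin(\tau|N|)}{\tau|N|}\,d\tau\,d\sigma(y)\,d\sigma(x)=2\pi M_j.$$

Here dominated convergence applies, because the $\tau$-integral is bounded by $C/|N|=C\rho_j/|z|$.

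For $i\ne j$, the functions $e_{i,k}G_i$ and $e_{j,k}G_j$ are asymptotically orthogonal, again by the Riemann–Lebesgue lemma. Expand $\|F_k-\sum_{j\le l}(\imath/\rho_j)e_{j,k}G_j\|^2\ge0$, and let first $k$ and then $l$ tend to infinity. This gives

$$\liminf_k\,(P_{k,1}\varphi_k,\varphi_k)\ge\frac1{8\pi^2}\sum_j\frac{2\pi M_j}{\rho_j^2}=-(R_\infty\varphi,\varphi),$$

by (11). This contradicts (10). ∎

## 5. Examples

*Example 1.* Consider the planar obstacles $r<1+a\cos2\theta$ in polar coordinates, with $0\le a<1$. All are analytic and strictly star-shaped. The curvature has the sign of $1+6au+8a^2-3a^2u^2$, where $u=\cos2\theta$, and the minimum of this expression is $(1-a)(1-5a)$. Hence $\gamma(B_{k,k})\to1$ for $a\le1/5$, while $\gamma(B_{k,k})=O(k^{-1/3})$ for each $a>1/5$.

*Example 2.* Take the L-shaped obstacle of [13, Example 3] and replace its reentrant edge by a cylindrical fillet. However small the fixed radius of the fillet, Theorem 2.1 gives $\gamma(B_{k,k})=O(k^{-1/3})$.

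*Example 3.* In our normalization, the star-combined operator of [15] is

$$(x\cdot n)(I+K_k)+x\cdot\nabla_\Gamma S_k-\imath k|x|S_k+\tfrac{d-1}2S_k.$$

For $d\in\{2,3\}$, it is uniformly coercive when $\Omega$ is star-shaped with respect to a ball around the origin. If $\Gamma$ also has a concave point, then by (2) the terms other than $x\cdot\nabla_\Gamma S_k$ sum to an operator with Crawford number $O(k^{-1/3})$. Thus the tangential derivative cannot be dropped, and no other choice of fixed smooth weights can replace it.

## 6. Conclusions

For smooth connected obstacles in two and three dimensions, the standard combined field operator is uniformly coercive at high frequency if and only if the obstacle is convex. Star-shapedness and nontrapping do not suffice, and they do not even guarantee a positive Crawford number at large $k$.

Two questions remain open. We have not shown that the exponent $1/3$ in Theorem 2.1 is attained by some obstacle. Our results also do not classify nonconvex polygons and polyhedra, which have no concave point. Theorem 3.1 shows that some star-shaped polygons lose coercivity, but the L-shaped obstacle of [13] with its sharp edge is not decided here.
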